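# Mechanism Design for Blockchain Order Books with Strategic Traders: Near-Optimal Welfare under Independent Values

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a blockchain-based order book, a selfish miner decides which orders trade. Liu and Duan proposed to curb the miner by tuning the block size. They treat bid and ask prices as given, and bound the price of anarchy (PoA) by the ratio of the largest to the smallest trading quantity. We show that once traders choose their prices, the PoA of that protocol is unbounded for every block size. We then give a prior-free mechanism for clearing one block. Traders post menus of payments, the miner keeps the net payments, and the protocol adds a single random order, whose size and fee do not grow with the market. Suppose that $n$ traders have independent, bounded, otherwise arbitrary valuations over a fixed finite set of integer bundles. Then every Bayes–Nash equilibrium loses only $O(\sqrt{sw^{\rm opt}}\ln^{3/2}n+\ln^2 n)$ of the optimal gains from trade $sw^{\rm opt}$. This covers heterogeneous quantities, several assets, complementarities and several capacity limits. For Liu and Duan's market with independent types and $sw^{\rm opt}=\Omega(n)$, the PoA tends to 1 for every fixed quantity ratio. The loss bound is tight for this mechanism up to logarithmic factors. With correlated values, its worst-case PoA is $\Theta(\ln n)$, up to an additive constant in welfare.

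## I. Introduction

### A. Motivations

A blockchain-based order book (BBOB) has no trusted matching engine. Traders broadcast orders, and the miner of the next block executes those that pay him best. Liu and Duan [1] showed that this can destroy almost all social welfare. Their remedy limits the block size to roughly the efficient number of trades. For quantities in $[\underline b,\overline b]$, they obtain a PoA bound of $\overline b/\underline b$.

That remedy requires the designer to know the values or their distributions. With heterogeneous quantities, it reaches about 60% of the optimum in their experiments. Moreover, their traders choose only fees, and strategic prices are left as future work. This raises our first question.

**Key Question 1.** *Can the block size protect social welfare when traders choose their own prices?*

We find that it cannot, so the settlement rule has to change. The natural candidate is pay-as-bid, because the miner then cannot manipulate what an executed trade pays [2], [3].

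Pay-as-bid has two weaknesses. Traders shade their bids, so the miner maximizes the wrong objective. A valuable trade may also need several traders to change their orders together, and none gains by moving first. For instance, it is an equilibrium for nobody to post anything.

**Key Question 2.** *Is there a prior-free mechanism that leaves the matching to a selfish miner and makes every equilibrium of a large market nearly optimal?*

Several lines of work bear on this question. Bernheim and Whinston [4] showed that "truthful" equilibria of first-price menu auctions are efficient under complete information. Swinkels [5] proved asymptotic efficiency of pay-as-bid auctions with private values, for one seller and one good. Hartline *et al.* [6] recently treated approximate equilibria of such auctions, with unit demand and a lower bound on densities. Cripps and Swinkels [7] proved asymptotic efficiency of the nontrivial equilibria of uniform-price double auctions for one good. For several goods, Feldman *et al.* [8] and Cole and Tao [9] obtained efficiency in the limit for one-sided uniform-price and Walrasian auctions. They assume that uncertainty in demand or supply grows with the market. On blockchains, Bahrani and Durvasula [10] obtained efficient two-sided allocations through brokers who know all types.

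We know of no earlier result in which all equilibria of a pay-as-bid mechanism approach full efficiency with private values, complementary goods and two-sided trade.

### B. Contributions

Our results are as follows.

- *Block size alone is insufficient.* With strategic prices, the fee-only protocol of [1] has unbounded PoA for every block size, even among equilibria with trade (Proposition 1).

- *One random order makes pay-as-bid menus nearly efficient.* For independent bounded valuations over a fixed finite set of integer bundles, every equilibrium of our seeded menu mechanism loses $O(\sqrt{sw^{\rm opt}}\ln^{3/2}n+\ln^2n)$ (Theorem 1). No symmetry, density or substitutes condition is needed. The result extends to approximate equilibria, which always exist.

- *The quantity gap closes.* In the one-to-one matching market of [1], with independent types and optimal welfare $\Omega(n)$, the PoA tends to 1 for every fixed $\overline b/\underline b$ (Corollary 1).

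- *The analysis is nearly tight.* An explicit equilibrium loses $\Omega(\sqrt{sw^{\rm opt}})$. With correlated values, the mechanism loses a factor $O(\ln n)$, up to an additive constant, and this order is attained (Theorems 2 and 3).

Section II gives the model. Sections III and IV answer the two key questions. Section V shows the limits of the mechanism, and Section VI concludes. All proofs are in Section VII.

## II. System Model and Problem Formulation

### A. Decision Models of Traders and Miners

*1) Resources and contracts.* There are $m$ resources, with unit vectors $e_r$. A *balance* resource, such as an asset, must be bought and sold in equal amounts, and we set $c_r=0$ for it. A *capacity* resource, such as block space, has an integer limit $c_r\ge0$. We write $y\preceq c$ if $y_r=c_r$ for balance resources and $y_r\le c_r$ for capacity resources.

There are $n\ge2$ traders. Trader $i$ has a finite set $X_i\subset\mathbb Z^m$ of *contracts*, which contains the null contract $0$. Let $X=\bigcup_iX_i$. A block gives each trader one contract $x_i\in X_i$. It is valid if $\sum_ix_i\preceq c$.

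*2) Valuations.* Trader $i$'s private type is a random function $v_i:X_i\to[-1,1]\cup\{-\infty\}$ with $v_i(0)=0$. Costs are negative values, and $-\infty$ marks a contract that he cannot execute. His payoff is his value minus his payment.

**Example 1 (the market of [1]).** Each buyer has a unit value $R_i\in[0,1]$ and each seller a unit cost $C_i\in[0,1]$. Each trader has a quantity $q_i\in[\underline b,\overline b]$, where we normalize $\overline b=1$. A block holds at most $A$ pairs, and a pair trades the smaller of its two quantities. Let $sw^*$ be the expected welfare of the best such matching. If $A$ is large enough never to bind, $sw^*$ is the social optimum of [1].

To encode this market, fix trade sizes $s_1,\dots,s_L$. Use one balance resource per size, and a capacity resource $0$ with $c_0=A$. Buying size $s_j\le q_i$ is the contract $e_j+e_0$, of value $s_jR_i$. Selling it is the contract $-e_j$, of value $-s_jC_i$. Sizes above $q_i$ have value $-\infty$.

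**Example 2 (several assets).** Use one balance resource per token, counted in lots, and one capacity resource per kind of gas. Contracts may be swaps or baskets, and the miner may clear them in rings.

### B. Game Formulation

In Stage I, traders post orders simultaneously. In Stage II, the winning miner chooses a block of maximum revenue. As in [1], he is myopic, and mining power only scales his payoff, so it suffices to consider one miner. He may break ties by any fixed, possibly random, rule. Orders last for one block.

**Definition 1.** Mixed strategies form an *$\varepsilon$-Bayes–Nash equilibrium* ($\varepsilon$-BNE) if, for almost every type of every trader, no order raises the expected payoff by more than $\varepsilon$. A BNE is a $0$-BNE.

The social welfare and the social optimum are
$$sw=\mathbb E\sum_iv_i(x_i),\qquad sw^{\rm opt}=\mathbb E\,\mathrm{OPT}(v),\qquad \mathrm{OPT}(v)=\max_{\sum_i y_i\preceq c}\ \sum_iv_i(y_i).$$
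Both measure gains from trade. The PoA is the supremum of $sw^{\rm opt}/sw$ over equilibria.

## III. Game Theoretic Analysis for Poor PoA

In the *fee-only protocol* of [1], an order carries a limit price and a fee of at least some small unit $f_0\in(0,1/2)$. The miner matches compatible orders to maximize his fees, and each pair trades at its mid price. We let traders choose limit prices in $[0,1]$ as well as fees.

**Proposition 1 (No block size suffices).** *Let $1\le k<N$. There is a unit-quantity market with $N$ buyers and $N$ sellers whose optimum under block size $N$ exceeds $N/2$. Yet for every block size, the fee-only protocol has a pure equilibrium with positive trade and welfare at most $k$.*

Here buyers compete through fees, which never reach the sellers, so high demand attracts no further supply. One might instead let the miner keep the spread, with each side settling at its own limit price. This change alone is also insufficient.

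**Proposition 2 (One price per order is too coarse).** *Let $0<q<1$. Suppose the miner keeps the spread, each order names one unit price, and a pair trades the smaller quantity. There are arbitrarily large markets with quantities in $\{q,1\}$ that have an equilibrium with $sw^{\rm opt}/sw=2-q$, when ties are broken in favor of trade.*

*Proposition 1 answers Key Question 1 in the negative. Proposition 2 suggests that an order should price each outcome separately.*

## IV. Our Seeded Menu Mechanism

### A. Seeded Menu Mechanism for Independent Values

A *move* is a difference of two contracts of the same trader, or a vector $\pm e_r$ for a capacity resource $r$. A nonempty sequence of vectors with sum zero is *minimal* if no nonempty proper subsequence has sum zero.

**Definition 2.** A finite set $Z=-Z\subset\mathbb Z^m$ containing all moves is a *seed set of length $\ell$* if:

- (S1) every minimal zero-sum sequence of moves can be ordered so that all its partial sums lie in $Z$;
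- (S2) every minimal zero-sum sequence of elements of $Z$ has at most $\ell$ terms.

**Proposition 3 (Seed sets).** *If all moves have sup-norm at most $\rho$, then $\{z\in\mathbb Z^m:\|z\|_\infty\le m\rho\}$ is a seed set of length $(2m^2\rho+1)^m$. Example 1 has a seed set with $|Z|\le(L+2)^2$ and $\ell=L+2$.*

These choices do not depend on the number of traders, the capacities or the priors.

> **Seeded Menu Mechanism**
>
> 1. Each trader posts a *menu* $p_i:X_i\to[-\infty,1]$ with $p_i(0)=0$. The *quote* $p_i(x)$ is what he pays for contract $x$, and a negative quote asks to be paid. The quote $-\infty$ declines $x$, and is required if $v_i(x)=-\infty$.
> 2. The protocol then draws a *seed* $z$ uniformly from $Z$, independently of all types and menus. It posts one order that supplies the vector $z$ and pays the fee $2\ell$.
> 3. The miner chooses contracts $x_i$ and whether to execute the seed, $s\in\{0,1\}$, subject to $\sum_ix_i\preceq c+sz$. He receives $\sum_ip_i(x_i)+2\ell s$.

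In Example 1, the seed makes at most one purchase and one sale, and changes the block size by at most one pair. The welfare $sw$ equals the total payoff of the traders and the miner, minus the seed's fee. Charging a bounded value for the seed's resources would change it by a constant.

Throughout, let $\lambda=\ln(3\ell n)$.

**Theorem 1 (Every equilibrium is nearly optimal).** *Suppose that types are independent. For any capacities and any tie-breaking rule, every $\varepsilon$-BNE of the seeded menu mechanism satisfies*
$$sw^{\rm opt}-sw\ \le\ 8\ell^2|X||Z|\,\lambda\left(\sqrt{\lambda\, sw^{\rm opt}}+12\ell\lambda+n\varepsilon\right).\tag{1}$$
*In particular, for fixed $X$, $Z$ and $\ell$, the PoA over exact equilibria tends to 1 whenever $sw^{\rm opt}/\ln^3n\to\infty$.*

The proof has three steps.

1. *The seed splits joint improvements into individual ones.* Any improvement of a block breaks into exchanges among at most $\ell$ participants. Execute one exchange a member at a time. Every intermediate imbalance is a possible seed, so each member sometimes gets to make his part alone. The miner's costs along this chain telescope. Any welfare loss therefore shows up in gains available to single traders.

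2. *Bargains are scarce.* Prices may remain random even in a large market. Nevertheless, each contract has a deterministic *sure price* at which any trader can obtain it with high probability, unless no trader values it above that price. The total discount that traders receive below these prices has only square-root order.

3. *Menus protect a trader who asks for more.* He can add quotes that yield more than his sure payoff and keep his old quotes as a fallback. He risks only his bargains. In equilibrium, the gains found in the first step must therefore be small.

The quotes added in the third step are the profit-target bids of [4]. Integrating over the target follows the smoothness method [11].

**Corollary 1 (Heterogeneous quantities).** *In Example 1, let types be independent, $\underline b>0$ be fixed, $sw^*=\Omega(n)$ and $\varepsilon\le n^{-1/2}$. With a suitable choice of trade sizes, every $\varepsilon$-BNE satisfies:*

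1. *$sw^*/sw\le1+O(n^{-1/2}\ln^{3/2}n)$, if quantities lie in a fixed finite set;*
2. *$sw^*/sw\le1+O(n^{-1/12}\ln^{3/2}n)$, for arbitrary quantities in $[\underline b,1]$.*

These bounds hold for every block size with $sw^*=\Omega(n)$. The designer can therefore use the largest block that the network supports.

**Proposition 4 (Existence).** *With independent types, the mechanism has an $\varepsilon$-BNE for every $\varepsilon>0$ and every tie-breaking rule.*

*Theorem 1 and Corollary 1 answer Key Question 2 for independent values.*

### B. Seeded Menu Mechanism for Correlated Values

A joint distribution of types and menus is an *$\varepsilon$-coarse equilibrium* if no type gains more than $\varepsilon$ by switching to a fixed menu. This includes every $\varepsilon$-BNE under a correlated prior.

**Theorem 2.** *For any joint prior, every $\varepsilon$-coarse equilibrium of the mechanism satisfies*
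$$sw^{\rm opt}\le|Z|\lambda\,(sw+2\ell+n\varepsilon)+\ell^3|Z|+1.$$

## V. Performance Limits

We test both guarantees in the simplest order book. It has one asset, unit quantities and no block size limit, with $Z=\{-1,0,1\}$ and $\ell=2$.

**Theorem 3.** *In this order book, for arbitrarily large $n$:*

1. *there are independent types and a BNE with $sw^{\rm opt}=\Theta(n)$ and $sw^{\rm opt}-sw=\Omega(\sqrt n)$;*
2. *there are correlated types and a BNE with $sw=\Theta(\sqrt n)$ and $sw^{\rm opt}/sw=\Omega(\ln n)$.*

Thus the rate in Theorem 1 is tight up to a factor $O(\ln^{3/2}n)$, and independence cannot be dropped. The logarithm in Theorem 2 is necessary. These lower bounds concern our mechanism only.

## VI. Conclusion

When traders set their own prices, limiting the block size does not protect a fee-only order book. With independent values and a fixed finite contract set, pay-as-bid menus and one random order make every equilibrium of a large market nearly optimal. The miner remains selfish, and the designer needs no prior.

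Our constants are large. They are polynomial in the number of trade sizes for the market of [1], and exponential in the number of resources in general. The seed requires a bounded inventory and fee from the protocol. We have not treated orders that wait across blocks, or miners who can commit to a selection policy or make side deals.

## VII. Model Analysis

### A. Existing Order Book Analysis

**Proof of Proposition 1.** All buyers have value 1. There are $k$ cheap sellers of cost 0 and $N-k$ expensive sellers of cost $1/2$. The optimum is $(N+k)/2$.

Let buyers post price $f_0$ and fee $1-f_0$. Let cheap sellers post price $f_0$, let expensive sellers post price 1, and let all sellers offer fee $f_0$. Then $\min\{k,A\}$ pairs trade, and every trader's payoff is zero.

A deviating seller who trades receives at most $f_0$ and pays at least $f_0$. A deviating buyer matched with an expensive seller pays price 1. If he is matched with a cheap seller, his price is at least $f_0$. His fee is then at least $1-f_0$, since otherwise the miner would replace him with an unmatched buyer. No deviation is profitable. ∎

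**Proof of Proposition 2.** Take $N$ buyers of quantity 1 and unit value 1, and block size $N$. Add $N$ small sellers of quantity $q$ and cost 0, and $N$ large sellers of quantity 1 and unit cost $(1-q)^2$. Sellers ask their costs and buyers bid 0. Each buyer is matched with a small seller and earns $q$.

No seller can profit against zero bids. A buyer bidding $t$ is given a large seller only if $t-(1-q)^2\ge qt$, that is, $t\ge1-q$. So he earns at most $q$ with either kind of seller. The welfare is $Nq$, whereas the optimum is $Nq(2-q)$. ∎

### B. Seed Set Analysis

**Proof of Proposition 3.** The Steinitz lemma [12] states that, for any norm on $\mathbb R^m$, vectors of norm at most $a$ with sum zero can be ordered so that all partial sums have norm at most $ma$. This gives (S1). Applied to elements of $Z$, it gives partial sums of sup-norm at most $m^2\rho$. The partial sums of a minimal sequence are distinct, which gives (S2). This use of the lemma follows [13].

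For Example 1, define $L+2$ nodes with vectors $\nu_*=0$, $\nu_0=-e_0$ and $\nu_j=e_j$ for $1\le j\le L$. Let $Z$ consist of all differences $\nu_u-\nu_w$. It contains every move.

View a nonzero $\nu_u-\nu_w$ as an arc from $w$ to $u$. The node vectors are affinely independent, so a zero-sum sequence has equal in-degree and out-degree at every node. A minimal one is therefore a single zero vector or a simple cycle. It has at most $L+2$ terms, and its partial sums along the cycle lie in $Z$. ∎

### C. Stage II Analysis

Let $W(p;z)$ be the miner's maximum revenue. Let $W_{-i}$ be the maximum when trader $i$ receives $0$, and $W_0\ge0$ the maximum without the seed. Nothing in this subsection assumes equilibrium.

We first turn all constraints into equalities. Treat the seed as a participant with two options: $0$ with quote 0, and $-z$ with quote $2\ell$. For each capacity resource $r$, add sufficiently many *slack participants*. Each takes $0$ or $e_r$, with value and quote zero. Every block available to the miner extends to a *full block*, in which all contracts sum to exactly $c$. Conversely, every full block restricts to an available block.

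**Lemma 1 (Exchange).** *Given full blocks $y$ and $y'$ for the same seed, the participants can be partitioned into groups of size at most $\ell$ whose differences $y_i'-y_i$ form minimal zero-sum sequences. Switching any family of groups from $y$ to $y'$ gives a full block.*

*Proof.* The differences lie in $Z$ and sum to zero. Repeatedly remove a minimal zero-sum subsequence, and apply (S2). ∎

We use the following inequality of McDiarmid and Reed [14]. Let $Y\ge0$ be a function of independent variables, and let $Y_i$ be its infimum over the $i$-th variable. Suppose that $Y-Y_i\le1$ for all $i$ and $\sum_i(Y-Y_i)\le aY$, where $a\ge1$. Then, for $t>0$, each of $\Pr[Y\ge\mathbb EY+t]$ and $\Pr[Y\le\mathbb EY-t]$ is at most $\exp\!\big(-t^2/(2a(\mathbb EY+t))\big)$.

**Lemma 2 (Revenue).**

1. *We have $0\le W-W_{-i}\le3\ell$. Every quote executed in an optimal block is at least $-3\ell$. In an optimal block without the seed, it is at least $1-\ell$.*
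2. *If the menus are independent, then for $t>0$ each of $\Pr[W\ge\mathbb EW+t]$ and $\Pr[W\le\mathbb EW-t]$ is at most $\exp\!\big(-t^2/(6\ell^2(\mathbb EW+t))\big)$.*

*Proof.* Apply Lemma 1 to an optimal block and the empty block. Let $w_J$ be the total quote of group $J$ in the optimal block, so that $\sum_Jw_J=W$. Switching $J$ to the empty block cannot raise revenue, so $w_J\ge0$.

Traders' quotes are at most 1 and the seed's is $2\ell$. Hence $w_J\le3\ell$. The lower bounds on quotes follow from $w_J\ge0$, applied with or without the seed.

For a trader or the seed $i\in J$, switching $J$ shows that $0\le W-W_{-i}\le w_J$. Thus $\sum_i(W-W_{-i})\le\ell W$. The infimum of $W$ over the $i$-th variable is at least $W_{-i}$. So the cited inequality applies to $Y=W/(3\ell)$ with $a=\ell$. ∎

Next, consider the extra revenue that the miner would earn if trader $i$ alone quoted his true values:
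$$G_i(z)=W(v_i,p_{-i};z)-W(p;z),\qquad \widehat G_i=\max\Big\{0,\ \max_{z\in Z}G_i(z)\Big\}.$$
Both revenues lie between $W_{-i}$ and $W_{-i}+3\ell$, so $\widehat G_i\le3\ell$.

**Lemma 3 (The seed removes the need to coordinate).** *For all valuations and menus,*
$$\mathrm{OPT}(v)\le W_0+\sum_i\widehat G_i+\ell^3|Z|.$$

*Proof.* Let $M(z)$ be the largest total of traders' quotes subject to $\sum_ix_i\preceq c+z$, or $-\infty$ if there is no such block. Then
$$M(0)=W_0,\qquad W(p;z)=\max\{W_0,\ M(z)+2\ell\}.$$
Fix a revenue-optimal full block $g$ without the seed.

*Step 1: few participants react to the seed.* Suppose $M(z)$ is finite. Apply Lemma 1 to $g$ and a block that executes the seed and attains $M(z)$. Switching a group without the seed cannot raise revenue, by optimality of $g$. Hence switching only the seed's group already attains $M(z)$. Call the resulting block $g^z$.

Call a trader or slack participant *exceptional* if $g_i^z\ne g_i$ for some $z$. There are at most $\ell|Z|$ of them.

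*Step 2: decompose the loss.* Let $h$ be a welfare-optimal full block without the seed. Put $a_i=v_i(h_i)-p_i(g_i)$, so that $\sum_ia_i=\mathrm{OPT}(v)-W_0$. For slack participants, $a_i=0$, and we set $\widehat G_i=0$. By Lemma 2, $a_i\le\ell$.

Apply Lemma 1 to $g$ and $h$, ignoring the unexecuted seed. Groups with an exceptional member contribute at most $\ell^3|Z|$ to $\sum_ia_i$. It remains to prove, for every other group $J$, that
$$\sum_{j\in J}a_j\le\sum_{j\in J}\widehat G_j.\tag{2}$$

*Step 3: telescope.* By (S1), number the members $1,\dots,k$ so that $z_j=\sum_{i\le j}(h_i-g_i)$ lies in $Z$. Here $z_0=z_k=0$.

Suppose $M(z_{j-1})$ is finite. Since $j$ is not exceptional, he holds $g_j$ in $g^{z_{j-1}}$. Giving him $h_j$ instead produces a full block that executes the seed $z_j$. Therefore
$$\widehat G_j\ \ge\ a_j+M(z_{j-1})+2\ell-W(p;z_j).\tag{3}$$
This also holds for a slack participant, because the new block shows that the right side is at most zero.

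If $W(p;z_j)=M(z_j)+2\ell$ for all $j$, then summing (3) gives (2).

Otherwise, let $j^*$ be the first index at which this equality fails. Then $W(p;z_{j^*})=W_0=M(z_0)$. Summing (3) up to $j^*$ gives
$$\sum_{j\le j^*}\widehat G_j\ge\sum_{j\le j^*}a_j+2\ell.$$
Each later trader satisfies $\widehat G_j\ge G_j(0)\ge v_j(g_j)-p_j(g_j)\ge a_j-2$. Each later slack participant has $\widehat G_j=a_j$. There are fewer than $\ell$ later members, so (2) holds again. ∎

Let $\mu=\mathbb EW$ and $H=8\ell\sqrt{\mu\lambda}+72\ell^2\lambda$. Write $y^+=\max\{y,0\}$.

**Lemma 4 (Sure prices).** *If the menus are independent, there are constants $t_h\in[-3\ell,1]$, for $h\in X\setminus\{0\}$, with two properties.*

1. *If $t_h<1$, any trader who instead quotes $t_h$ for $h$, and declines all other nonzero contracts, receives $h$ with probability at least $1-1/n$.*
2. *Define trader $i$'s bargain as $\beta_i=(t_{x_i}-p_i(x_i))^+$ if $x_i\ne0$, and $\beta_i=0$ otherwise. Then $\mathbb E\sum_i\beta_i\le\ell|X|H$.*

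*Proof.* Fix $h$. For $t\le1$, form the profile $p^t$ by raising each trader's finite quote for $h$ by $(t-p_i(h))^+/\ell$. These are still independent legal menus. Put
$$F_t=W(p^t;z)-W(p;z)\ge0.$$
The function $t\mapsto\mathbb EF_t$ is continuous. It vanishes for $t<-3\ell$, since by Lemma 2 no raised quote is then executed. Let $t_h$ be the largest $t\le1$ with $\mathbb EF_t\le H$.

Evaluating the miner's chosen block under $p^{t_h}$ gives $\sum_{i:x_i=h}\beta_i\le\ell F_{t_h}$. Taking expectations and summing over $h$ proves the second property.

For the first property, let $t=t_h<1$. Then $\mathbb EF_t=H\ge9\ell$. If $F_t\le3\ell$, then either $W(p^t;z)$ is at least $H/3$ below its mean $\mu+H$, or $W(p;z)$ is at least $H/3$ above its mean $\mu$. Lemma 2 gives
$$\Pr[F_t\le3\ell]\le2\exp\left(-\frac{H^2}{54\ell^2\mu+72\ell^2H}\right)\le2e^{-\lambda}\le\frac1n.$$
Fix a trader $i$. Removing him lowers $W(p^t;z)$ by at most $3\ell$ and does not raise $W(p;z)$. So with probability at least $1-1/n$,
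$$W_{-i}(p^t;z)>W_{-i}(p;z).\tag{4}$$
This event does not depend on $i$'s type or menu. We show that on this event the quote $t$ wins.

In the market without $i$, let $y$ be optimal for $p$ and $y'$ optimal for $p^t$. If some trader holds $h$ in $y$ at a quote below $t$, handing his contract to $i$ strictly raises revenue.

Otherwise, $y$ earns the same under $p$ and $p^t$. By (4) and Lemma 1, switching some group $J$ from $y$ to $y'$ strictly raises revenue under $p^t$. Let $\gamma\le0$ be the effect of this switch on revenue under $p$. Then
$$\gamma+\frac1\ell\sum_{\text{traders }j\in J:\ y'_j=h}(t-p_j(h))^+>0.$$
Since $|J|\le\ell$, one of these traders satisfies $\gamma+t-p_j(h)>0$. Switch $J$, and then hand $j$'s contract to $i$.

In both cases, a block that gives $h$ to $i$ earns strictly more than $W_{-i}(p;z)$. So every optimal block gives him $h$. ∎

### D. Stage I Analysis

Let $\tilde u_i=v_i(x_i)-p_i(x_i)$ be the realized payoff, and let $u_i=\mathbb E[\tilde u_i\mid v_i]$. By Lemma 2, realized payoffs lie in $[-2,3\ell+1]$ under all menus.

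Write $G_i$ for $G_i(z)$ at the realized seed. The seed is uniform and independent of types and menus, so for $\pi>0$,
$$\Pr[\widehat G_i>\pi\mid v_i]\le|Z|\Pr[G_i>\pi\mid v_i].\tag{5}$$

Let $w(x)$ be the largest revenue from the other traders and the seed when $i$ receives $x$, or $-\infty$ if this is impossible. It does not depend on $i$'s menu. The miner gives $i$ a maximizer of $p_i+w$, and
$$G_i=\max(v_i+w)-\max(p_i+w).$$

**Lemma 5 (Asking for more).** *In an $\varepsilon$-BNE with independent types, almost every type satisfies, for all $\pi>0$,*
$$\mathbb E\big[(\pi-\tilde u_i)\mathbf 1\{G_i>\pi\}\mid v_i\big]\le\varepsilon.$$

*Proof.* The trader draws $p_i$ as prescribed and forms $p'=\max\{p_i,v_i-\pi\}$. On his executable contracts he posts $p'+\theta(v_i-p')$, where $0<\theta<1$. This is a legal menu.

Fix a realization. Since $X_i$ is finite, for small $\theta$ the miner chooses a maximizer of $p'+w$ with the largest margin $v_i-p'$ among all such maximizers. As $\theta\to0$, the trader's payoff tends to that margin.

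If $G_i>\pi$, then $\max(v_i-\pi+w)>\max(p_i+w)$. So every maximizer of $p'+w$ has margin $\pi$.

If $G_i\le\pi$, then $\max(p'+w)=\max(p_i+w)$. The original contract $x_i$ remains a maximizer and its quote is unchanged. So the largest margin is at least $\tilde u_i$.

By bounded convergence, the limiting expected gain is at least the stated expectation. In equilibrium this gain is at most $\varepsilon$. ∎

**Proof of Proposition 4.** Restrict finite quotes to multiples of $\tau$ in $[-3\ell,1]$, where $1/\tau$ is an integer. A Bayesian game with finitely many actions, bounded payoffs and independent types has a mixed equilibrium [15]. Menus illegal for a type can be excluded by a penalty.

We use the standard discount-and-round argument to compare with an unrestricted menu $p$. Delete its quotes below $-3\ell$, which are never executed. Replace the others by $p+\sqrt\tau(v_i-p)$, rounded up to the grid.

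Let $x$ be selected under $p$, and $x'$ under the new menu. Adding the two optimality inequalities gives
$$(v_i-p)(x')\ge(v_i-p)(x)-\sqrt\tau.$$
The new payoff is at least $(1-\sqrt\tau)(v_i-p)(x')-\tau$, so rounding costs $O(\ell\sqrt\tau)$. The grid equilibrium is therefore an $O(\ell\sqrt\tau)$-BNE. ∎

### E. PoA Analysis

**Proof of Theorem 1.** Define the sure payoff
$$U_i=\max\Big\{0,\ \max_{h\in X_i\setminus\{0\}}\big(v_i(h)-t_h\big)\Big\}\le3\ell+1.$$
If $U_i>0$, the maximizing contract has $t_h<1$. By Lemma 4, or by declining everything when $U_i=0$, we get $u_i\ge(1-1/n)U_i-\varepsilon$. Hence
$$\sum_i\mathbb EU_i\le\sum_i\mathbb Eu_i+n\varepsilon+3\ell+1.\tag{6}$$

In every realization, $\tilde u_i\le U_i+\beta_i$. Lemma 5 with $\pi=U_i+\delta$, together with (5), gives for all $\delta>0$
$$\Pr[\widehat G_i>U_i+\delta\mid v_i]\le\frac{|Z|\big(\mathbb E[\beta_i\mid v_i]+\varepsilon\big)}{\delta}.$$
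Integrate over $\delta\in[1/n,3\ell]$ and recall that $\widehat G_i\le3\ell$. This yields
$$\mathbb E\widehat G_i\le\mathbb EU_i+\frac1n+|Z|\lambda(\mathbb E\beta_i+\varepsilon).\tag{7}$$

The traders' payments total at least $W-2\ell$, so
$$sw\ge\sum_i\mathbb Eu_i+\mu-2\ell,\qquad\mu\ge\mathbb EW_0.\tag{8}$$
Take expectations in Lemma 3, and apply (6)–(8) and Lemma 4:
$$sw^{\rm opt}-sw\le|Z|\lambda\big(\ell|X|H+n\varepsilon\big)+n\varepsilon+\ell^3|Z|+5\ell+2.\tag{9}$$

It remains to bound $H$. We may assume $sw\le sw^{\rm opt}$. Since $u_i\ge-\varepsilon$, (8) gives $\mu\le sw^{\rm opt}+2\ell+n\varepsilon$. Thus
$$\sqrt{\mu\lambda}\le\sqrt{\lambda\,sw^{\rm opt}}+\tfrac12(\lambda+2\ell+n\varepsilon).$$
As $\lambda\ge1$, it follows that $H\le8\ell\sqrt{\lambda\,sw^{\rm opt}}+84\ell^2\lambda+4\ell n\varepsilon$. The right side of (9) is therefore at most
$$\ell^2|X||Z|\lambda\left(8\sqrt{\lambda\,sw^{\rm opt}}+92\ell\lambda+6n\varepsilon\right),$$
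which implies (1). ∎

**Proof of Corollary 1.** By Proposition 3, $\ell^2|X||Z|=O(L^5)$. In the first case, take the possible quantities as the trade sizes. Then $sw^{\rm opt}=sw^*\le n$, and (1) gives the claim.

In the second case, take all sizes $\underline b(1+\delta)^j\le1$ with $j\ge0$, where $\delta=n^{-1/12}$. Then $L=O(n^{1/12})$. Rounding each optimal trade down to an available size shows that $sw^*/(1+\delta)\le sw^{\rm opt}\le sw^*$. By (1),
$$sw^*-sw\le O\big(\delta n+L^5\sqrt n\ln^{3/2}n\big)=O\big(n^{11/12}\ln^{3/2}n\big).\qquad∎$$

**Proof of Theorem 2.** For $\pi>0$, let trader $i$ quote $v_i-\pi$ for every nonzero contract. His payoff is then $\pi$ or $0$. If $G_i>\pi$, some block serving him earns more than $W\ge W_{-i}$, so he is served. Hence
$$\pi\Pr[G_i>\pi\mid v_i]\le u_i+\varepsilon.$$
Using (5) and integrating over $\pi\in[1/n,3\ell]$ gives $\mathbb E\widehat G_i\le1/n+|Z|\lambda(\mathbb Eu_i+\varepsilon)$. Lemma 3 and (8) do not use independence. Combining them with $W_0\ge0$ proves the theorem. ∎

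### F. Performance Limit Analysis

**Proof of Theorem 3.** Describe each order by a price: the buyer's quote, or minus the seller's quote. Call executed buyers and unexecuted sellers *holders*. With $S$ sellers and an executed seed $z$, there are $S+z$ holders.

The traders' total payment is the sum of the holders' prices minus the sum of all sellers' prices. So the miner makes the highest-priced traders the holders. In both constructions below, the marginal prices stay in $[0,1]$ after any single deviation. The seed pays 4 and is therefore always executed.

*Part 1.* Take $N\ge2$ buyers and $N$ sellers. Define
$$\psi(s)=\frac13\sum_{z=-1}^{1}\Pr\big[\mathrm{Bin}(2N-1,s)\ge N-z\big].$$
This is an increasing bijection of $[0,1]$ with $\psi(1/2)=1/2$. The derivative of each probability in the sum is $(2N-1)\Pr[\mathrm{Bin}(2N-2,s)=N-z-1]$. By Stirling's formula, $\max\psi'=O(\sqrt N)$.

Each trader independently draws $\tau\in[1/3,2/3]$ with distribution function $F(t)=\psi^{-1}(3t-1)$. A buyer's value is $2\tau-1/3$, and a seller's cost is $2\tau-2/3$. Let every trader name the price $\tau$. These linear strategies are modeled on the bilateral equilibrium of [16].

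A trader naming $t\in[1/3,2/3]$ is a holder exactly when at least $N-z$ other prices lie below $t$. This has probability $\psi(F(t))=3t-1$. The buyer's and the seller's payoffs are therefore
$$(2\tau-\tfrac13-t)(3t-1)\qquad\text{and}\qquad(t-2\tau+\tfrac23)(2-3t).$$
Both are maximized at $t=\tau$. Prices outside the interval do no better than its endpoints. So this is a BNE.

Each buyer has value at least $2/3$ with probability $1/2$, and each seller has cost at most $1/3$ with probability $1/2$. Hence $sw^{\rm opt}=\Theta(N)$.

Let $T$ be the $(N-z)$-th lowest price among all traders except one fixed trader. Then $\Pr[T\le t]=3t-1$, so $0.49<T<0.51$ with probability $0.06$. On this event, all buyers with $\tau\in[0.47,0.49]$ and all sellers with $\tau\in[0.51,0.53]$ are unexecuted. These buyers have values above $0.6$, and these sellers have costs below $0.4$.

Each of the two intervals has $F$-probability at least $0.06/\max\psi'=\Omega(N^{-1/2})$. By Chebyshev's inequality, both sets contain $\Omega(\sqrt N)$ traders with probability tending to 1. So for large $N$, with probability at least $0.05$, one can add $\Omega(\sqrt N)$ trades worth at least $0.2$ each. In every realization, removing the seed's imbalance costs at most 1. Thus $sw^{\rm opt}-sw=\Omega(\sqrt N)$.

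*Part 2.* Let $N\ge5$ and $\kappa=N^{-1/2}$. Draw a state $\omega$ with
$$\Pr[\omega\le t]=\begin{cases}4\kappa t,&0\le t\le1/2,\\ \kappa/(1-t),&1/2\le t\le1-\kappa.\end{cases}$$
There are $2N$ sellers of cost $\omega$ and $2N$ buyers of value $\omega$, all naming the price $\omega$. Another $N$ buyers have value 1, do not observe $\omega$, and bid $1/2$.

Even after one deviation, the marginal price is $\omega$. No trader who knows $\omega$ can profit. An uninformed buyer bidding $t$ earns $(1-t)\Pr[\omega<t]\le\kappa$, with equality at $t=1/2$. So this is a BNE.

The realized welfare is $N(1-\omega)\mathbf 1\{\omega<1/2\}+\omega z$, which gives $\sqrt N\le sw\le2\sqrt N$. On the other hand,
$$sw^{\rm opt}=N\int_0^1\Pr[\omega\le t]\,dt\ \ge\ \sqrt N\,\ln\frac{\sqrt N}{2}.$$
Since $n=5N$, the ratio is $\Omega(\ln n)$. ∎

## References

[1] Y. Liu and L. Duan, "Mechanism design for blockchain order books against selfish miners," arXiv:2501.12576, 2025.

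[2] T. Roughgarden, "Transaction fee mechanism design," in *Proc. ACM EC*, 2021.

[3] M. Akbarpour and S. Li, "Credible auctions: A trilemma," *Econometrica*, vol. 88, 2020.

[4] B. D. Bernheim and M. D. Whinston, "Menu auctions, resource allocation, and economic influence," *Quarterly Journal of Economics*, vol. 101, 1986.

[5] J. M. Swinkels, "Efficiency of large private value auctions," *Econometrica*, vol. 69, 2001.

[6] J. Hartline, A. Shah, and M. von Allmen, "Robust analysis of first-price auctions with large supply," arXiv:2611.10294, 2026.

[7] M. W. Cripps and J. M. Swinkels, "Efficiency of large double auctions," *Econometrica*, vol. 74, 2006.

[8] M. Feldman, N. Immorlica, B. Lucier, T. Roughgarden, and V. Syrgkanis, "The price of anarchy in large games," in *Proc. ACM STOC*, 2016.

[9] R. Cole and Y. Tao, "Large market games with near optimal efficiency," in *Proc. ACM EC*, 2016.

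[10] M. Bahrani and N. Durvasula, "Resonance: Transaction fees for heterogeneous computation," arXiv:2411.11789, 2024.

[11] V. Syrgkanis and É. Tardos, "Composable and efficient mechanisms," in *Proc. ACM STOC*, 2013.

[12] V. S. Grinberg and S. V. Sevast'yanov, "Value of the Steinitz constant," *Functional Analysis and Its Applications*, vol. 14, 1980.

[13] F. Eisenbrand and R. Weismantel, "Proximity results and faster algorithms for integer programming using the Steinitz lemma," in *Proc. ACM-SIAM SODA*, 2018.

[14] C. McDiarmid and B. Reed, "Concentration for self-bounding functions and an inequality of Talagrand," *Random Structures & Algorithms*, vol. 29, 2006.

[15] P. R. Milgrom and R. J. Weber, "Distributional strategies for games with incomplete information," *Mathematics of Operations Research*, vol. 10, 1985.

[16] K. Chatterjee and W. Samuelson, "Bargaining under incomplete information," *Operations Research*, vol. 31, 1983.
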